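# A PATH-FREE PROOF OF UDOMENE'S CONVERGENCE THEOREM FOR PSEUDOCONTRACTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let $K$ be a nonempty bounded closed convex subset of a reflexive Banach space with a uniformly Gâteaux differentiable norm, and suppose that the nonempty closed convex subsets of $K$ have the fixed point property for nonexpansive maps. Let $f:K\to K$ be a contraction and $T:K\to K$ a uniformly continuous pseudocontraction. Udomene proved, under conditions on the parameters and on the modulus of continuity of $T$, that the process $z_{n+1}=\mu_n(\alpha_nTz_n+(1-\alpha_n)z_n)+(1-\mu_n)f(z_n)$ converges strongly to the fixed point of $T$ that solves a variational inequality. We prove this theorem, under weaker conditions of both kinds, by averaging a single inequality for the iterates. The proof needs neither an implicit path nor asymptotic regularity. An example shows that the condition on the modulus cannot simply be omitted.

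## 1. Introduction

Let $E$ be a real smooth Banach space and $j:E\to E^*$ its *normalized duality mapping*, determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. Let $K\subset E$ be nonempty, closed and convex. By Kato's characterization [5], a map $T:K\to K$ is a *pseudocontraction* exactly when $\langle Tx-Ty,j(x-y)\rangle\le\|x-y\|^2$ for all $x,y\in K$. We denote its fixed point set by $F(T)$. A map is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\kappa$-Lipschitz for some $\kappa\in[0,1)$.

Bruck [1] and Schu [12] constructed explicit, strongly convergent iterations for pseudocontractions in Hilbert spaces. Chidume and Zegeye [2] treated Bruck's iteration for Lipschitz maps in Banach spaces. Udomene [14] combined Schu's scheme with Moudafi's viscosity method [8] and considered, for a contraction $f:K\to K$, the process

$$z_1\in K,\qquad z_{n+1}=\mu_n\big(\alpha_nTz_n+(1-\alpha_n)z_n\big)+(1-\mu_n)f(z_n).\tag{1.1}$$

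His main theorem is subject to a standing assumption, made at the start of [14, Section 3]. Put $\delta(\epsilon)=\sup\{\lambda:\|x-y\|<\lambda\Rightarrow\|Tx-Ty\|<\epsilon\}$ for $\epsilon>0$, $\delta(0)=0$, and $\phi(t)=\sup\{\epsilon:\delta(\epsilon)\le t\}$. The assumption is

$$\sup_{0<t<1}\phi(t)/t<\infty.\tag{1.2}$$

**Theorem 1.1** [14, Theorem 3.2]. *Let $E$ be a real reflexive Banach space with a uniformly Gâteaux differentiable norm. Let $K\subset E$ be nonempty, bounded, closed and convex, and assume that each nonempty closed convex subset of $K$ has the fixed point property for nonexpansive self-maps. Let $f:K\to K$ be a contraction and $T:K\to K$ a uniformly continuous pseudocontraction satisfying (1.2). Let $\{\alpha_n\},\{\mu_n\}\subset(0,1)$ be such that*

(i) *$\alpha_n$ decreases to $0$;*

(ii) *$\mu_n\to1$ and $\sum_n(1-\mu_n)=\infty$;*

(iii) *the following four quotients tend to $0$:*

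$$\text{(a) }\frac{1-\mu_n}{\alpha_n},\qquad\text{(b) }\frac{\alpha_n^2}{1-\mu_n},\qquad\text{(c) }\frac{|\mu_n-\mu_{n-1}|}{(1-\mu_n)^2},\qquad\text{(d) }\frac{\alpha_{n-1}-\alpha_n}{\alpha_{n-1}(1-\mu_n)}.$$

*Then the sequence (1.1) converges strongly to the unique point $p$ with*

$$p\in F(T),\qquad\langle p-f(p),j(p-x)\rangle\le0\quad\text{for all }x\in F(T).\tag{1.3}$$

The proof in [14], like those in [1, 2], goes through an implicit path, here $x_t=tTx_t+(1-t)f(x_t)$. One constructs the path and proves that it converges as $t\to1$. One then chooses times $t_n$, estimates $\|x_{t_n}-x_{t_{n-1}}\|$, and shows that $\|z_n-x_{t_n}\|\to0$. In Banach spaces the convergence of the path is a form of Reich's theorem [11]; see [7] for pseudocontractions, and [6] for an account of such reductions. All the proofs we know for this type of explicit iteration in Banach spaces rely on the path.

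The purpose of this paper is to dispense with it. We apply the minimization argument behind Reich's theorem to the iterates themselves, using a weighted mean in place of the customary Banach limit. With the right weights, one inequality for $\|z_n-x\|^2$ supplies everything that argument requires. Theorem 1.1 then follows from the contraction principle, the Hahn–Banach theorem, weak compactness and the standard continuity property of $j$.

Several ingredients are borrowed. The minimization argument and its use of the resolvent come from [11, 13, 7], and appear in [14, Lemma 2.5]. Evaluating $T$ at $z_{n+1}$ at the cost of a small error is a device used in [2, 14]. Lemma 2.2 below is an averaged variant of the familiar recursion lemma [15, Lemma 2.5], and inequality (3.4) is analogous to a step in the ergodic theory of monotone operators in Hilbert spaces (see [10]). Our contribution is the choice of the mean and its two applications, (3.3) and (3.4), which replace all the work on the path.

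## 2. Preliminaries

Throughout, $E$ is smooth. Since $2\langle x,j(x+y)\rangle\le\|x\|^2+\|x+y\|^2$, we have

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle,\qquad x,y\in E.\tag{2.1}$$

The norm is *uniformly Gâteaux differentiable* if, for each $y$, the limit of $(\|x+ty\|-\|x\|)/t$ as $t\to0$ exists uniformly for $\|x\|=1$. It is standard that in this case each function $x\mapsto\langle y,j(x)\rangle$ is uniformly continuous on bounded sets.

We write $A=I-T$, $B=I-f$ and $c=1-\kappa>0$, where $\kappa$ is a contraction constant for $f$. For $x,y\in K$,

$$\langle Ax-Ay,j(x-y)\rangle\ge0,\qquad\langle Bx-By,j(x-y)\rangle\ge c\|x-y\|^2.\tag{2.2}$$

The first lemma is well known.

**Lemma 2.1.** *Let $T:K\to K$ be a continuous pseudocontraction. There are $r>0$ and a nonexpansive map $R:K\to K$ such that $y=Ry+rA(Ry)$ for all $y\in K$.*

*Proof.* We take for $Ry$ a fixed point of the self-map $x\mapsto(y+rTx)/(1+r)$ of $K$. If $T$ is Lipschitz, this map is a contraction for a small $r$ independent of $y$. This is the only case needed for Theorem 1.1.

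For other $T$, take $r=1$ and use Deimling's theorem [4]: a continuous self-map $S$ of a nonempty closed convex set has a fixed point if $\langle Sx-Sx',j(x-x')\rangle\le k\|x-x'\|^2$ for some $k<1$ and all $x,x'$.

In either case, (2.2) gives $\|Ry-Ry'\|^2\le\langle y-y',j(Ry-Ry')\rangle$, so $R$ is nonexpansive. □

A *generalized limit* is a linear functional $\Lambda$ on $\ell^\infty$ such that $\Lambda(s_n)\le\limsup_n s_n$ for every bounded real sequence $\{s_n\}$. Such a functional is monotone and extends the ordinary limit. Shift invariance is not required. By the Hahn–Banach theorem, for each bounded $\{s_n\}$ there is a generalized limit with $\Lambda(s_n)=\limsup_n s_n$.

**Lemma 2.2.** *Let $\beta_n>0$ and $\sum_n\beta_n=\infty$. For every generalized limit $\Lambda$ there is a generalized limit $L$ such that, for all bounded real sequences $\{s_n\}$ and $\{h_n\}$,*

$$s_{n+1}\le s_n+\beta_nh_{n+1}+o(\beta_n)\quad\Longrightarrow\quad\Lambda(s_n)\le L(s_n)+L(h_n).\tag{2.3}$$

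*Proof.* For $g\in\ell^\infty$, define weighted averages $M_ng$ of $g_1,\dots,g_n$ by

$$M_1g=g_1,\qquad(1+\beta_n)M_{n+1}g=M_ng+\beta_ng_{n+1},$$

and put $L(g_n)=\Lambda(M_ng)$. Because $\prod_n(1+\beta_n)=\infty$, any real sequence with $(1+\beta_n)d_{n+1}\le d_n$ for all large $n$ has $\limsup_nd_n\le0$.

This observation applies to $d_n=M_ng-\gamma$ whenever $\gamma>\limsup_n g_n$. Hence $L$ is a generalized limit.

To prove (2.3), absorb the error term by adding a null sequence to $h$, which does not change $L(h_n)$. Then $d_n=s_n-M_n(s+h)$ satisfies

$$(1+\beta_n)d_{n+1}=s_{n+1}-\beta_nh_{n+1}-M_n(s+h)\le d_n.$$

Hence $\Lambda(d_n)\le0$, which is the assertion. □

## 3. Main results

Put

$$a_n=\mu_n\alpha_n,\qquad b_n=1-\mu_n,\qquad\theta_n=b_n/a_n,$$

and let $\omega(t)=\sup\{\|Ax-Ay\|:x,y\in K,\ \|x-y\|\le t\}$. The sequence (1.1) stays in $K$ by convexity, and satisfies

$$z_{n+1}-z_n=-a_nAz_n-b_nBz_n.\tag{3.1}$$

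**Theorem 3.1.** *Let $E$, $K$ and $f$ be as in Theorem 1.1, and let $T:K\to K$ be a uniformly continuous pseudocontraction. Let $\{\alpha_n\},\{\mu_n\}\subset(0,1)$ be such that*

(C1) *$a_n\to0$, $\theta_n\to0$ and $\sum_nb_n=\infty$;*

(C2) *$\omega(a_n)/\theta_n\to0$;*

(C3) *$\limsup_n(\theta_n-\theta_{n-1})/b_n\le0$.*

*Then (1.3) has a unique solution, and the sequence (1.1) converges strongly to it.*

*Proof. Step 1: the basic inequality.* Since $K$ and $\{\theta_n\}$ are bounded, there is an integer $m\ge1$ with $\|z_{n+1}-z_n\|\le ma_n$ for all $n$. Thus $\|Bz_{n+1}-Bz_n\|\to0$. Cutting the segment $[z_n,z_{n+1}]$ into $m$ equal parts gives $\|Az_{n+1}-Az_n\|\le m\omega(a_n)=o(\theta_n)$. So replacing $z_n$ by $z_{n+1}$ on the right of (3.1) causes an error of norm $o(b_n)$. By (2.1) and the first inequality in (2.2), for each $x\in K$,

$$\|z_{n+1}-x\|^2\le\|z_n-x\|^2-2a_n\langle Ax,j(z_{n+1}-x)\rangle-2b_n\langle Bz_{n+1},j(z_{n+1}-x)\rangle+o(b_n).\tag{3.2}$$

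*Step 2: averaging.* Fix any generalized limit $\Lambda$. Let $L$ be given by Lemma 2.2 with $\beta_n=cb_n$, and put $\psi(x)=L(\|z_n-x\|^2)$. When $Ax=0$, the lemma applied to (3.2) gives

$$\Lambda(\|z_n-x\|^2)\le\psi(x)-\frac2c\,L\big(\langle Bz_n,j(z_n-x)\rangle\big),\qquad x\in F(T).\tag{3.3}$$

For arbitrary $x\in K$, multiply (3.2) by $\theta_n$. Using $\theta_na_n=b_n$, $\theta_n\to0$ and (C3), we get

$$\theta_n\|z_{n+1}-x\|^2\le\theta_{n-1}\|z_n-x\|^2-2b_n\langle Ax,j(z_{n+1}-x)\rangle+o(b_n).$$

The lemma, applied to the null sequence $s_n=\theta_{n-1}\|z_n-x\|^2$ (with $\theta_0=0$), now gives

$$L\big(\langle Ax,j(z_n-x)\rangle\big)\le0,\qquad x\in K.\tag{3.4}$$

*Step 3: minimizing $\psi$.* The function $\psi$ is convex and continuous, and $K$ is weakly compact. So the set $C$ of minimizers of $\psi$ on $K$ is nonempty, closed and convex. Take $r$ and $R$ from Lemma 2.1. If $y\in C$ and $x=Ry$, then $z_n-x=(z_n-y)+rAx$, and (2.1) and (3.4) give

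$$\psi(x)\le\psi(y)+2rL\big(\langle Ax,j(z_n-x)\rangle\big)\le\psi(y).$$

Thus $R(C)\subset C$. By hypothesis $R$ has a fixed point $p\in C$, and then $Ap=0$.

For $0<\tau<1$ the point $p-\tau Bp=(1-\tau)p+\tau f(p)$ lies in $K$. By (2.1),

$$0\le\psi(p-\tau Bp)-\psi(p)\le2\tau L\big(\langle Bp,j(z_n-p+\tau Bp)\rangle\big).$$

Divide by $2\tau$ and let $\tau\to0$. Since $\langle Bp,j(\cdot)\rangle$ is uniformly continuous on bounded sets, we obtain $L(\langle Bp,j(z_n-p)\rangle)\ge0$. By (2.2), it follows that $L(\langle Bz_n,j(z_n-p)\rangle)\ge c\psi(p)$. Now (3.3) with $x=p$ yields $\Lambda(\|z_n-p\|^2)\le-\psi(p)$. Therefore

$$\Lambda(\|z_n-p\|^2)=L(\|z_n-p\|^2)=0.\tag{3.5}$$

*Step 4: identifying $p$.* Let $g:K\to\mathbb R$ be bounded and continuous. For each $\epsilon>0$ there is a constant $D$ with $|g(z)-g(p)|\le\epsilon+D\|z-p\|^2$ on $K$. So (3.5) implies $\Lambda(g(z_n))=L(g(z_n))=g(p)$. Consequently (3.3) becomes

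$$\|p-x\|^2\le\|p-x\|^2-\frac2c\langle Bp,j(p-x)\rangle,\qquad x\in F(T),$$

which is (1.3). If $q$ also solves (1.3), adding the inequalities for $p$ and $q$ gives $c\|p-q\|^2\le\langle Bp-Bq,j(p-q)\rangle\le0$. Thus the solution is unique, and $p$ does not depend on $\Lambda$. By (3.5), every generalized limit of $\|z_n-p\|^2$ is zero. Hence $z_n\to p$. □

**Corollary 3.2.** *The hypotheses of Theorem 1.1 imply that $T$ is Lipschitz and that (C1)–(C3) hold. In particular, Theorem 1.1 is a special case of Theorem 3.1.*

*Proof.* The definitions give $\delta(\|Tx-Ty\|)\le\|x-y\|$, and hence $\|Tx-Ty\|\le\phi(\|x-y\|)$. By (1.2) and subdivision of segments, $T$ is Lipschitz, so $\omega(t)=O(t)$.

Conditions (i), (ii) and (iii)(a) give (C1). Since $a_n/\theta_n\le\alpha_n^2/(1-\mu_n)$, condition (iii)(b) gives (C2). Finally, by (iii)(c) and (iii)(d), each factor on the right of

$$\frac{\theta_{n-1}}{\theta_n}=\frac{b_{n-1}}{b_n}\cdot\frac{\mu_n}{\mu_{n-1}}\cdot\frac{\alpha_n}{\alpha_{n-1}}$$

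is $1+o(b_n)$. Hence $\theta_n-\theta_{n-1}=o(\theta_nb_n)$, which gives (C3). □

This completes the proof of Theorem 1.1. The rest of the section concerns the scope of the hypotheses.

**Remarks 3.3.** (A) Condition (C3) holds whenever $\{\theta_n\}$ is nonincreasing. For Lipschitz $T$ one may therefore take $\alpha_n=(n+1)^{-2/3}$ and $1-\mu_n=(n+1)^{-1}$, a choice excluded by (iii)(c). For related conditions on continuous-time flows in Hilbert spaces, see [3].

(B) On the way to Theorem 1.1, Udomene shows that $\|z_n-Tz_n\|\to0$, and that step is valid in every Banach space [14, Theorem 3.1]. We bypass this intermediate statement and do not reprove it in that generality.

(C) A recent preprint [9] asserts that every reflexive Banach space has the fixed point property for nonexpansive maps. That result would make the fixed point hypothesis on $K$ redundant. We have not used it.

**Example 3.4.** Theorem 1.1 becomes false if (1.2) is deleted. Let $E=\mathbb R^2$ with the $\ell^{5/4}$ norm, let $K=[-1,1]\times[0,1]$, and put $g(\xi)=\operatorname{sgn}(\xi)|\xi|^{1/4}$. Define

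$$A(\xi,\eta)=\big(g(\xi),\tfrac14|\xi|^{1/2}\eta\big),\qquad T=I-A,\qquad f\equiv(0,1).$$

Then $T$ is a uniformly continuous self-map of $K$ with $F(T)=\{0\}\times[0,1]$, and the solution of (1.3) is $(0,1)$.

To see that $T$ is a pseudocontraction, take $(\xi,\eta),(\xi',\eta')\in K$ with difference $(u,v)\neq0$. We may assume that $\rho:=|\xi|\ge|\xi'|$ and $\rho>0$. The vector $j(u,v)$ is a positive multiple of $(g(u),g(v))$. Also $|g(\xi)-g(\xi')|\ge\frac14\rho^{-3/4}|u|$ and $0\le\rho^{1/2}-|\xi'|^{1/2}\le\rho^{-1/2}|u|$. With $\sigma=|u|/\rho$, these bounds give

$$\big\langle A(\xi,\eta)-A(\xi',\eta'),(g(u),g(v))\big\rangle\ge\tfrac14\rho^{1/2}\big(\sigma^{5/4}+|v|^{5/4}-\sigma|v|^{1/4}\big)\ge0.$$

The parameters $\alpha_n=(n+N)^{-1/2}$ and $1-\mu_n=(n+N)^{-7/8}$ satisfy (i)–(iii) for every $N\ge1$. Write $z_n=(\xi_n,\eta_n)$ and $y_n=|\xi_n|/\alpha_n^{4/3}$. Then

$$y_{n+1}=\lambda_n\,|y_n^{1/4}-y_n|,\qquad\lambda_n=\mu_n(\alpha_n/\alpha_{n+1})^{4/3}.$$

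Choose $N$ so large that $|\lambda_n-1|\le0.05$ for all $n$, and choose $z_1$ with $y_1=\frac12$. The function $y^{1/4}-y$ is decreasing on $[\frac14,\frac12]$ and maps this interval into $[0.34,0.46]$. By induction, $y_n\in[\frac14,\frac12]$ for all $n$. Hence $\xi_n\to0$ and

$$0\le\eta_{n+1}\le\big(1-\tfrac18(n+N)^{-5/6}\big)\eta_n+(n+N)^{-7/8}.$$

Since $\sum_n(n+N)^{-5/6}=\infty$ and $\frac78>\frac56$, it follows that $\eta_n\to0$. So $z_n\to(0,0)$, which does not solve (1.3).
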